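\documentclass[prc,onecolumn,tightenlines,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\pf}{\medskip\noindent{\it Proof. }}
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}

\title{Counting the missing levels of the circular ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In random matrix theory, removing levels at random weakens the correlations of a spectrum. We study when the removal can be undone. Of the $n+k$ levels of a circular ensemble with known Dyson index $\beta$, an unknown number $k$, chosen at random, is lost. For $2<\beta<8$ there is a sharp threshold exponent $\kappa=(\sqrt{\beta/2}-1)^2$. If $k$ is of order $n^b$ with $0<b<1$, it can be found exactly, with probability tending to one, when $b<\kappa$ and not when $b>\kappa$. For the symplectic ensemble $\kappa=3-2\sqrt2$. Below the threshold, a polynomial-time procedure finds $k$ and restores the lost levels with a total displacement of at most $k^{1/\kappa}n^\delta$ mean spacings, for any fixed $\delta>0$, and the exponent $1/\kappa$ is optimal. The threshold exponent is zero for $\beta\le2$, while for $\beta\ge8$ exact counting is possible for every $b<1$.
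\end{abstract}
\maketitle

\section{Introduction}

In the early 1960s, Dyson and Mehta showed that a random matrix spectrum is far more rigid than a sequence of uncorrelated levels, and applied this rigidity to neutron resonances \cite{Dyson,DM}. Dyson later devised a truncated logarithmic potential, the $F$ statistic, to signal the places where a level had escaped detection \cite{Liou}. Bohigas and Pato described the spectra from which a fraction of the levels is removed at random, and showed how to estimate that fraction from fluctuation measures \cite{BP}. With de Carvalho they took the model to the edge of the spectrum. There the largest observed level need not be the largest level, and its distribution passes from the Tracy-Widom law to a Weibull law \cite{BCP}. Incomplete spectra have since been studied rigorously \cite{thin} and in experiments, including systems with symplectic symmetry \cite{Che}.

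These works describe the statistics of the surviving levels. The inverse question is whether one incomplete spectrum reveals exactly how many levels were lost, and where. It is known that, in an infinite log-gas, the complete configuration outside an interval determines the number of levels inside it \cite{rigid}. Claeys and Glesner extended this notion of rigidity to randomly incomplete determinantal processes \cite{CG}. Peres and Sly found a threshold for detecting one deleted point in a perturbed lattice \cite{PS}. For a finite circular ensemble, the likelihood ratio between one missing level and none is the total mass of a multiplicative chaos, which has a nonzero limit for $\beta<2$ by a theorem of Lambert and Najnudel \cite{LN}. None of these results says how many levels a finite spectrum can lose before their number becomes uncertain. The purpose of this paper is to determine that number as a power of the size of the spectrum.

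Consider the circular ensemble of $N$ angles, with density proportional to
\begin{equation}
\prod_{i<j}|e^{ix_i}-e^{ix_j}|^\beta ,\qquad \beta>0, \label{ens}
\end{equation}
and denote its averages by $\E_N$. The values $\beta=1,2,4$ give the orthogonal, unitary and symplectic ensembles. Let $X$ be a spectrum of size $n+k$, let $M$ be a uniformly chosen subset of $k$ levels, and let $O=X\setminus M$. We write $\PP_{n,k}$ for the law of $(X,M)$. The observer knows $\beta$ and $O$, hence $n$, but not $k$.

The error of a reconstruction $\hat M$ is measured by $W(\hat M,M)$, the least total displacement that carries $\hat M$ onto $M$, in units of the mean spacing $2\pi/n$. It is infinite if the two sizes differ. Define
\begin{equation}
\kappa=\left\{\begin{array}{cl}
0,&\beta\le2,\\
\big(\sqrt{\beta/2}-1\big)^2,&2<\beta<8,\\
1,&\beta\ge8.
\end{array}\right. \label{kappa}
\end{equation}

\head{Theorem 1} {\it Let $\beta>2$, $0<b<\kappa$ and $\delta>0$. There is a multiset $\hat M$, computed from $O,\beta,b,\delta$ by a number of real operations polynomial in $n$, such that
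\[
\lim_{n\to\infty}\ \min_{0\le k\le n^b}\PP_{n,k}\Big(|\hat M|=k\ \mbox{ and }\ W(\hat M,M)\le k^{1/\kappa}n^\delta\Big)=1 .
\]}

\head{Theorem 2} {\it Let $\beta<8$, and let $k$ depend on $n$.

(i) Suppose that $k\ge(n+k)^b$ for a fixed $b>\kappa$, or that $\beta<2$ and $k\ge0$ is arbitrary. Then every estimator $\hat k(O)$ satisfies
\[
\liminf_{n\to\infty}\big[\PP_{n,k}(\hat k\ne k)+\PP_{n,k+1}(\hat k\ne k+1)\big]>0 .
\]

(ii) Suppose that $\beta>2$, $k\to\infty$ and $k\le n^\kappa$. Then, for every $\delta>0$, every estimator $\hat M(O,k)$ satisfies
\[
\liminf_{n\to\infty}\PP_{n,k}\big(W(\hat M,M)\ge k^{1/\kappa-\delta}\big)>0 .
\]}

The same threshold holds in the model of Refs.~\cite{BP,BCP}, where each of $N$ levels is kept independently with probability $f$. Take $1-f=N^{b-1}$ with $0<b<1$, and condition on $|O|$. If $b<\kappa$, Theorem 1 with a slightly larger $b$ recovers $N$. If $b>\kappa$, no test separates the sizes $N$ and $N+1$ with vanishing error, even when $f$ is known. Indeed, the two laws of $|O|$ are close in total variation, and Theorem 2 is uniform because it holds along every sequence.

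The value of $\kappa$ has a heuristic explanation in terms of the characteristic polynomial
\begin{equation}
P_X(z)=\prod_{x\in X}(1-ze^{-ix}).
\end{equation}
Removing a level raises $\log|P|$ nearby by about $\log n$. The highest peaks of a complete spectrum have height $\sqrt{2/\beta}\,\log n$ \cite{CMN}. Among $n^b$ random levels, the least favorable one lies in a trough of depth $\sqrt{2b/\beta}\,\log n$. All the holes therefore stand out if $\sqrt{2/\beta}\,(1+\sqrt b)<1$. This has the same form as the exact recovery boundary for sparse signals in independent Gaussian noise \cite{GJWY}. The difficulty here is that the holes interact. Together they contribute a term of order $\sqrt k$ to $\log|P_O|$, much larger than the peaks sought. Moreover, for $\beta<8$ some holes cannot be placed accurately, although their number can be found.

Let us recall the facts on which the proofs rest. Let $\alpha_0,\alpha_1,\dots$ be independent rotation invariant variables in the unit disc, with $\PP(|\alpha_j|^2\ge t)=(1-t)^{\beta(j+1)/2}$. Let ${\cal A}_j$ be the $\sigma$-field of $\alpha_0,\dots,\alpha_{j-1}$. Starting from $\Phi_0=1$ and $B_0=z$, set
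\begin{equation}
\Phi_{j+1}=\Phi_j\,(1-\alpha_jB_j),\qquad B_{j+1}=z\,\frac{B_j-\bar\alpha_j}{1-\alpha_jB_j}. \label{szego}
\end{equation}
Then $\Phi_j$ is a polynomial with a rotation invariant law and no zeros in the closed disc, and $|B_j(z)|\le|z|$ there. By the theorem of Killip and Nenciu \cite{KN}, the characteristic polynomial of (\ref{ens}) can be realized as
\begin{equation}
P=\Phi_{N-1}\,(1-\omega B_{N-1}), \label{KN}
\end{equation}
with $\omega$ independent and uniform on the unit circle. In the open disc, $\log\Phi_j$ converges almost surely to a centered Gaussian analytic function $\varphi$, and
\begin{equation}
\log\Phi_j=\E[\varphi\,|\,{\cal A}_j],\quad
\E\,\varphi(z)\overline{\varphi(z')}=-\frac2\beta\log(1-z\bar z'),\quad
\E\,\varphi(z)\varphi(z')=0. \label{gaf}
\end{equation}
See Ref.~\cite{CN}, and Proposition 2 and Sec.~1.2 of Ref.~\cite{LN}.

Below, sizes are always large. The letter $C$ denotes constants independent of the size and of the points considered, and $A\asymp B$ means $A/C\le B\le CA$.

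\section{Moments of the characteristic polynomial}

Both theorems use a uniform estimate of Fisher-Hartwig type. On the unit circle, such estimates are due to Fahs for $\beta=2$ \cite{Fahs}; for general $\beta$ see Refs.~\cite{AN,CMNN}. Since we also need negative exponents inside the disc, we give a proof.

\head{Lemma 1} {\it Fix real numbers $s_1,\dots,s_m$. For points $|z_i|\le1$ such that $|z_i|\le1-1/(2N)$ whenever $s_i<0$,}
\begin{equation}
\E_N\prod_i|P(z_i)|^{s_i}\asymp\prod_{i,j=1}^m\Big(|1-z_i\bar z_j|+\frac1N\Big)^{-s_is_j/2\beta}. \label{FH}
\end{equation}

\pf For $|B|\le1$, the average of $|1-\alpha_jB|^p$ over the phase of $\alpha_j$ is at most $1+C|\alpha_jB|^2(1-|\alpha_j|^2)^{-|p|}$. Hence, for bounded real $p,c$ and large $j$,
\begin{equation}
\E\big[|1-\alpha_jB|^p(1-|\alpha_j|^2)^c\big]\le1+C\,\frac{|B|^2+|c|}{j}. \label{step}
\end{equation}

We begin with the upper bound. The function $|1-re^{ix}|^2/r$ decreases in $r\le1$. So $|P(re^{ix})|\le2|P(\rho e^{ix})|$ for $r\ge\rho=1-1/(2N)$, and we may assume that all $|z_i|\le\rho$. Put $N'=\lfloor N/2\rfloor$. We claim that, for every real $p$,
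\begin{equation}
\E\big[\,|P(z)/\Phi_{N'}(z)|^p\,\big|\,{\cal A}_{N'}\big]\le C,\qquad |z|\le\rho. \label{half}
\end{equation}
By (\ref{step}), this bound holds for the factor $\Phi_{N-1}/\Phi_{N'}$. The other factor in (\ref{KN}) has modulus between $u_{N-1}/2$ and $2$, where $u_j=1-|B_j|^2$. From (\ref{szego}),
\[
u_{j+1}=1-|z|^2+|z|^2\xi_ju_j,\qquad \xi_j=\frac{1-|\alpha_j|^2}{|1-\alpha_jB_j|^2},
\]
and therefore
\[
u_{N-1}\ge\sum_{i=0}^{N-1-N'}(1-|z|^2)|z|^{2i}\prod_{j=N-1-i}^{N-2}\xi_j .
\]
The coefficients have a sum between $1-e^{-1/2}$ and $1$. By (\ref{step}), each product has bounded conditional negative moments. By convexity, so does $u_{N-1}$. H\"older's inequality now gives (\ref{half}). It also gives the first step in
\[
\E\prod_i|P(z_i)|^{s_i}\le C\,\E\prod_i|\Phi_{N'}(z_i)|^{s_i}\le C\,\E\prod_i|e^{\varphi(z_i)}|^{s_i}
=C\prod_{i,j}|1-z_i\bar z_j|^{-s_is_j/2\beta},
\]
where the second step is Jensen's inequality with (\ref{gaf}).

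For the lower bound, let $\rho'=1-A/N$ with $A$ a large constant. The $\omega$-average of $\log|1-\omega B|$ vanishes, and $\log|\Phi_{N-1}(\rho'z)|$ is a Poisson average of $\log|\Phi_{N-1}(e^{ix}z)|$. Two applications of Jensen's inequality and rotation invariance give
\[
\E\prod_i|P(z_i)|^{s_i}\ge\E\prod_i|\Phi_{N-1}(\rho'z_i)|^{s_i}.
\]
By H\"older's inequality, the right side is at least a constant times the same average with $e^\varphi$ in place of $\Phi_{N-1}$, provided that
\begin{equation}
\E\big[\,|e^{\varphi(z)}/\Phi_{N-1}(z)|^p\,\big|\,{\cal A}_{N-1}\big]\le C \label{tail}
\end{equation}
for $|z|\le\rho'$ and $p=ms_1,\dots,ms_m$. To prove this, set $V_j=|\Phi_j|^p\exp(N|B_j|^2/j)$ for $j\ge N-1$. We have
\[
|B_{j+1}|^2-|B_j|^2=-(1-|z|^2)|B_j|^2+|z|^2u_j(1-\xi_j),\qquad 1-\xi_j\le-\log\xi_j .
\]
Thus $V_{j+1}/V_j\le e^{-A|B_j|^2/j}|1-\alpha_jB_j|^p\xi_j^{-c}$, with $c=|z|^2u_jN/j\le N/j$. For large $A$, (\ref{step}) gives $\E[V_{j+1}|{\cal A}_j]\le V_j\exp(CN/j^2)$. The sum of $N/j^2$ over $j\ge N-1$ is bounded, so Fatou's lemma proves (\ref{tail}). \done

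We also need a cruder bound for linear statistics.

\head{Lemma 2} {\it If $g$ is a real Lipschitz function on the circle with Fourier coefficients $\hat g_j$, then}
\[
\log\E_N\exp\Big(\sum_{x\in X}g(x)-N\hat g_0\Big)\le\frac12\int|g'|+\frac2\beta\sum_{j\ge1}j|\hat g_j|^2 .
\]

\pf The centered sum equals $\pi^{-1}\int g'(x)\,{\rm Im}\log P(e^{ix})\,dx$. By (\ref{KN}), replacing $P$ by $\Phi_{N-1}$ changes it by at most $\frac12\int|g'|$. With $e^{ix}$ replaced by $\rho e^{ix}$, $\rho<1$, the new integral is the conditional expectation of a centered Gaussian variable of variance at most $(4/\beta)\sum j|\hat g_j|^2$. Apply Jensen's inequality and let $\rho\to1$. \done

\section{Hidden levels}

To prove Theorem 2 we construct one incomplete spectrum with two plausible explanations. A deleted level repels the others as a unit charge. We replace it, below a distance $\lambda$, by a fractional charge $a$. For suitable $a$, the resulting hole can be read either as a missing level or as a natural fluctuation. The estimates follow the rooted measure and fractional moment method of Kahane and Peyri\`ere \cite{KP}.

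We use the following standard observation. If $\Q$ has density $Z$ with respect to $\PP$, then
\begin{equation}
\Q(E)\le u\,\PP(E)+\Q(Z>u) \label{contig}
\end{equation}
for every event $E$ and $u>0$. So, if $Z$ is tight under $\Q$, events of vanishing $\PP$-probability have vanishing $\Q$-probability.

Fix $a\in[1/2,1]$ with $\beta a^2<2$, which is possible for $\beta<8$, and put $\tau=1-a$. Let $N=n+k$, $1/N\le\lambda\le1$ and $\ell=N\lambda$. With $z_x=(1-\lambda)e^{ix}$, define
\begin{equation}
w(Y,x)=|P_Y(e^{ix})|^{\beta a}|P_Y(z_x)|^{\beta\tau},\qquad
\bar w=\E_N\,w(Y,0)\asymp\lambda^{-\beta/2}\ell^{\beta a^2/2}. \label{w}
\end{equation}
Let $\Q$ be the law of $(Y,x)$ with density $w/\bar w$ with respect to a spectrum $Y$ of size $N$ and an independent uniform angle $x$. We also draw a uniform $k$-subset $M_0$ of $Y$, and observe $O=Y\setminus M_0$. The two explanations of $O$ are
\[
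(Y,M_0)\qquad\mbox{and}\qquad(X,M)=(Y\cup\{x\},\,M_0\cup\{x\}).
\]
By rotation invariance we put $x=0$ in the estimates.

Let $d$ run over the numbers $\lambda,\lambda/2,\lambda/4,\dots$ that are at least $1/N$. Let $A_d=\{\pi d/2<|y|\le\pi d\}$, except that for the smallest $d$ we take $A_d=\{|y|\le\pi d\}$. For $y\in A_d$ we apply Lemma 1 at the points $1,e^{iy},1-d,1-\lambda,z_y$. For two of these points, $|1-z\bar z'|+1/N$ is of order $\lambda$ if one of them is $1-\lambda$ or $z_y$. It is of order $1/N$ if both are $1$ or both are $e^{iy}$, and of order $d$ otherwise.

In particular, the ratio $R_d=|P_Y(1-d)/P_Y(1-\lambda)|$ satisfies
\[
\E_\Q R_d^{\,s}\asymp(\lambda/d)^{as+s^2/2\beta}
\]
for each real $s$. Fix $p>0$ with $(1+p)\beta a^2<2$, and let $t=p/(1+p)$. For any $U\ge0$, H\"older's inequality gives
\begin{equation}
\E_\Q U^t\le\big(\E_\Q UR_d^{\,s}\big)^t\big(\E_\Q R_d^{-sp}\big)^{1-t}
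\le C\Big[(\lambda/d)^{-as+ps^2/2\beta}\,\E_\Q UR_d^{\,s}\Big]^t. \label{holder}
\end{equation}

\head{Lemma 3} {\it Let $S(Y,x)=\lambda\ell^{\beta a^2/2}|P_Y(z_x)|^\beta$. There is $c>0$ such that, at every scale $d$,}
\[
\E_\Q\Big(\frac1{S(Y,x)}\int_{|y-x|\le\pi d}w(Y,y)\,dy\Big)^t\le C(d/\lambda)^c .
\]

\pf Take $U=S^{-1}\int_{A_d}w(Y,y)\,dy$ and $s=-\beta a$. Then
\[
UR_d^{\,s}=\lambda^{-1}\ell^{-\beta a^2/2}\int_{A_d}
\left|\frac{P_Y(e^{iy})}{P_Y(1-d)}\right|^{\beta a}\left|\frac{P_Y(z_y)}{P_Y(1-\lambda)}\right|^{\beta\tau}dy .
\]
By Lemma 1, the integrand has $\Q$-average of order $(Nd)^{\beta a^2/2}$. Hence $\E_\Q UR_d^{\,s}\le C(d/\lambda)^{1+\beta a^2/2}$. By (\ref{holder}), $\E_\Q U^t\le C(d/\lambda)^c$ with $c=t[1-(1+p)\beta a^2/2]$. Since $u\mapsto u^t$ is subadditive, we may sum over the smaller scales. \done

\head{Lemma 4} {\it Suppose that $\tau=0$, or that $k+1\ge\ell^b$ for a fixed $b>\beta\tau^2/2$. Then the density $Z$ of $(X,M)$ with respect to $\PP_{n,k+1}$ is tight under $\Q$.}

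\pf Under $\PP_{n,k+1}$, choose $x$ uniformly in $M$ and put $Y=X\setminus\{x\}$. Then $(Y,x)$ has density $|P_Y(e^{ix})|^\beta/m_N$, where $m_N=\E_N|P(1)|^\beta\asymp N^{\beta/2}$. Consequently
\begin{equation}
Z=\frac1{k+1}\sum_{y\in M}v(y),\qquad
v(y)=\frac{m_N}{\bar w}\left|\frac{P_{X\setminus y}(z_y)}{P_{X\setminus y}(e^{iy})}\right|^{\beta\tau}.
\end{equation}
If $\tau=0$ then $Z=1$. Otherwise $m_N/\bar w\asymp\ell^{\beta a\tau+\beta\tau^2/2}$. For $0<\epsilon<1$, Lemma 1 with the exponent $\beta(a-\epsilon\tau)\ge0$ at the point $1$ gives
\[
\E_\Q\,v(x)^\epsilon\asymp\ell^{\,\epsilon(1+\epsilon)\beta\tau^2/2}.
\]
Taking $\epsilon$ small shows that $v(x)/(k+1)$ is tight.

Given $(Y,x)$, the remaining part of $Z$ has mean at most $Z'=N^{-1}\sum_{y\in Y}v(y)$. It suffices to show that $Z'$ is tight. Write $Y=Y'\cup\{y\}$ and separate the factors that contain $y$. For $F\ge0$ this gives
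\begin{equation}
\E_\Q\frac1N\sum_{y\in Y}v(y)F
=\frac{m_N}{m_{N-1}}\int\frac{dy}{2\pi}\,|1-e^{iy}|^{\beta(a-\tau)}|1-z_y|^{2\beta\tau}\,
\frac{\E_{N-1}[w(Y',0)w(Y',y)F]}{\bar w^2}. \label{campbell}
\end{equation}
For $|y|>\pi\lambda$ and $F=1$, the last fraction is of order $|y|^{-\beta}$ and the integrand is bounded. This part of $Z'$ has bounded mean.

For $y\in A_d$, take $F=R_d(Y)^s\asymp[R_d(Y')\,d/\lambda]^s$. The last fraction is now of order
\[
d^{-\beta a^2}\lambda^{-\beta(1-a^2)}(\lambda/d)^{(2a-1)s+s^2/2\beta}.
\]
Since $a\ge\tau$, the factor in front of it is at most $Cd^{\beta(a-\tau)}\lambda^{2\beta\tau}$. With $s=\beta\tau$, the integrand is therefore at most $C(\lambda/d)^{\beta a\tau+\beta\tau^2/2}$. By (\ref{holder}), the part $U$ of $Z'$ coming from $A_d$ satisfies
\[
\E_\Q U^t\le C\big[d\,(\lambda/d)^{(1+p)\beta\tau^2/2}\big]^t .
\]
The sum of these bounds over $d$ is bounded, because $(1+p)\beta\tau^2<2$. \done

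\noindent{\it Proof of Theorem 2.} For (i), take $\lambda=1$. If $\beta<2$, choose $a=1$. If $2\le\beta<8$, choose $a$ slightly below $\sqrt{2/\beta}$. As $a$ approaches this value, $\beta\tau^2/2$ approaches $\kappa$, so we can arrange that $\beta\tau^2/2<b$ and Lemma 4 applies.

The density of $(Y,M_0)$ with respect to $\PP_{n,k}$ is $\int w(Y,y)\,dy/(2\pi\bar w)$. It is tight by Lemma 3 with $d=1$, since now $S=N^{\beta a^2/2}\asymp\bar w$. Suppose that both error probabilities tend to zero along a subsequence. By (\ref{contig}), the $\Q$-probabilities of $\hat k(O)\ne k$ and of $\hat k(O)\ne k+1$ both tend to zero, which is impossible.

For (ii), we may assume $\delta<1$. Use the construction with $k-1$ in place of $k$ and with $\ell=k^{1/\kappa-\delta/2}\le n$. If $a$ is close enough to $\sqrt{2/\beta}$, Lemma 4 applies. Given $(Y,M_0)$, draw a conditionally independent copy $x'$ of $x$. Its density is $w(Y,y)/T$, with $T=\int w(Y,y)\,dy$.

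Let $S^*=\max_yS(Y,y)$. By subharmonicity,
\[
\lambda|P_Y(z_y)|^\beta\le C\int|P_Y((1-\lambda/2)e^{iu})|^\beta du .
\]
Lemma 1 and (\ref{w}) then give $\E_NS^*\le C\bar w$. Since $Y$ has density $T/(2\pi\bar w)$ under $\Q$, we get $\Q(T\le\epsilon S^*)\le C\epsilon$. Hence $S(Y,x)/T$ is tight.

Choose a scale $d\asymp\lambda k^{-\delta/4}$. By Lemma 3, $\Q(|x-x'|\le\pi d)\to0$. So, with probability tending to one,
\[
W(M_0\cup\{x\},M_0\cup\{x'\})=\frac n{2\pi}|x-x'|\ge\frac{nd}2\ge2k^{1/\kappa-\delta}.
\]
Both sets complete the same $O$, and they play symmetric roles. By the triangle inequality, the event $W(\hat M,M)\ge k^{1/\kappa-\delta}$ has $\Q$-probability at least $1/2-o(1)$. Lemma 4 and (\ref{contig}) finish the proof. \done

\section{From the incomplete to the complete spectrum}

We now construct the estimator of Theorem 1. Rescale the circle to length $n$, write $|x|$ for the distance to $0$, and call the integer points sites. For $1\le r\le n/2$, define a logarithmic interaction of range $r$,
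\begin{equation}
G_r(x)=\int_1^r(\rho-|x|)_+\,\frac{d\rho}{\rho^2}.
\end{equation}
It is nonincreasing in $|x|$ and vanishes for $|x|\ge r$. Also $\int G_r=r-1$ and $|G_r'(x)|\le1/\max(1,|x|)$. For signed measures put $\langle\sigma,\sigma'\rangle=\iint G_r(x-y)\,d\sigma(x)\,d\sigma'(y)$. Then
\begin{equation}
\langle\sigma,\sigma\rangle=\int_1^r\frac{d\rho}{\rho^2}\int_0^n\sigma([s,s+\rho))^2\,ds . \label{window}
\end{equation}

Since $b<\kappa$, we can fix $q$ and $\gamma,\theta>0$ such that
\begin{equation}
q-\gamma>\sqrt{2/\beta},\quad 1-q-\gamma>\sqrt{2b/\beta},\quad 2\beta\gamma<\kappa\delta,\quad 2\theta<\min(1-b,\delta). \label{par}
\end{equation}
Let $J$ be an integer, large in terms of these constants, and put
\[
\eta=1/J,\qquad L=\log(n/2),\qquad \ell_j=e^{j\eta L},\qquad j_0=\lceil\theta J\rceil .
\]
In particular we assume $3\eta<\theta$ and $10\eta<\kappa\delta$.

The procedure starts with $\hat k=0$. For $r=\ell_{j_0+1},\dots,\ell_J$ in turn, it finds a multiset $M'$ of at most $n$ sites that minimizes
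\begin{equation}
{\cal F}(M')=\frac12\sum_{x,y\in O\cup M'}G_r(x-y)+\Big[\Big(q-\frac12\Big)\log r-(r-1)\frac{n+\hat k}n\Big]|M'|, \label{F}
\end{equation}
and then replaces $\hat k$ by $|M'|$. The sum includes the diagonal terms. The last minimizer is $\hat M$.

Each step takes polynomial time. Fix $m=|M'|\le n$, and let $u_x$ count the points of $M'$ at the sites $1,\dots,x$. The number of points in an arc is $u_y-u_x$ or $m-(u_y-u_x)$. By (\ref{window}), ${\cal F}$ is a nonnegative combination of the squares of these numbers, plus terms affine in $u$. It is to be minimized over integers with $u_0=0$, $u_n=m$ and $u_x\ge u_{x-1}$. A problem of this kind, convex in the differences, reduces to a minimum cut in a graph with $O(n^2)$ vertices \cite{cut}.

To analyze the procedure, let $\tilde M$ be $M$ with each level moved to the nearest site, and put $N=n+k$. The potential
\begin{equation}
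h_r(x)=(r-1)\frac Nn-\sum_{y\in O\cup\tilde M}G_r(x-y)
\end{equation}
is a variant of Dyson's $F$ statistic for the complete spectrum. With $z_{x,r}=e^{2\pi(ix-r)/n}$, we compare it with
\[
H(x,r)=\log|P_X(z_{x,r})|,\qquad D_j(x)=H(x,1)-H(x,\ell_j).
\]
Note that $|1-z_{x,r}\bar z_{x',r'}|\asymp(r+r'+|x-x'|)/n$. For a fixed number of sites $x_i$ at mutual distances at least $\ell_j$, Lemma 1 therefore gives
\begin{equation}
\E\exp\sum_is_iD_j(x_i)\le C\,\ell_j^{\,\sum_is_i^2/2\beta}. \label{indep}
\end{equation}

For $j_0\le j<J$, divide the sites into arcs of between $\ell_j$ and $2\ell_j$ sites, called $j$-cells. Call a site $x$ {\it $j$-exceptional} if
\[
D_j(x)\ge(q-\gamma)\log\ell_j,\qquad\mbox{or}\qquad x\in\tilde M\ \mbox{ and }\ D_j(x)\le-(1-q-\gamma)\log\ell_j .
\]
Call it {\it $j$-ambiguous} if $D_j(y)-D_j(x)\ge(1-\gamma)\log\ell_j$ for some site $y$ with $\ell_j\le|x-y|\le\ell_{j+2}$.

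\head{Lemma 5} {\it There are constants $C_0$, depending only on $\beta$, and $c>0$, independent of $J$, with the following property. If $3\eta<c$, then for some constant $K_0$ the statements below hold with probability tending to one, uniformly in $k\le n^b$.

(a) Every arc of length $n^{2\theta}$ contains at most $K_0$ points of $\tilde M$.

(b) For all sites $x$ and $0\le j\le J$, $\ |h_{\ell_j}(x)-D_j(x)|\le\eta L$ and $|H(x,\ell_j)|\le C_0L$.

(c) For $j\le j'\le\min(j+1,J)$ and sites with $|x-x'|\le\ell_{j+2}$, $\ |H(x,\ell_j)-H(x',\ell_{j'})|\le C_0\sqrt\eta\,L$.

(d) For $j_0\le j<J$, there are at most $n^{1-c}/\ell_j$ $j$-exceptional sites. Every arc of length at most $\ell_{j+3}$ meets at most $K_0$ of the $j$-cells that contain such sites.

(e) For $j_0\le j<J$, at most $k\ell_j^{-\kappa}n^{\beta\gamma+3\eta}$ points of $\tilde M$ lie at $j$-ambiguous sites.}

\pf Apply Lemma 2 to a large multiple of a tent function of bounded width. It shows that, with probability tending to one, no site is the nearest site to more than $\log n$ levels of $X$. We intersect all the events below with this one. Given $X$, any $m$ specified levels all belong to $M$ with probability at most $(k/N)^m$. The probability that some arc in (a) contains $m$ points is thus at most $n(Cn^{2\theta+b-1}\log n)^m$. This tends to zero for large $m$, proving (a).

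For (b), let $r=\ell_j$ and
\[
g(x)=G_r(x)-\log|1-z_{x,r}|+\log|1-z_{x,1}| .
\]
By (a) and the bound on $G_r'$, replacing $\tilde M$ by $M$ changes $h_r$ by at most $C$. After this replacement, $D_j(x)-h_r(x)$ is the centered linear statistic of $g(x-\cdot)$. By the partial fraction expansion of the cotangent, $g'$ is the periodization of
\[
G_r'(x)-\frac x{x^2+r^2}+\frac x{x^2+1},\qquad x\in\mathbb R .
\]
This function is odd and bounded by $C(p_1+p_r)$, where $p_r(x)=r/(r^2+x^2)$. Write it as the sum of two odd functions bounded by $Cp_1$ and $Cp_r$. An odd function $\psi$ bounded by $Cp_r$ has a Fourier transform with $|\hat\psi(\xi)|^2\le Cr|\xi|$. By Parseval's identity, also $\sum_m|\hat\psi(2\pi m/n)|^2\le Cn/r$. Using the first bound for $m\le n/r$ and the second for $m>n/r$, we get $\sum_{m\ge1}|\hat\psi(2\pi m/n)|^2/m\le C$. The right side of Lemma 2 is therefore bounded for $g$. Applying the lemma to large multiples of $\pm g$, with a union bound over sites, gives the first part of (b).

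By Lemma 1, both $\pm H(x,\ell_j)$ and $\pm\eta^{-1/2}[H(x,\ell_j)-H(x',\ell_{j'})]$ have exponential moments at most $Ce^{2L/\beta}$. A union bound over pairs of sites gives the rest of (b), and (c), with $C_0=3+2/\beta$.

For (d), put
\[
p=\ell_j^{-\beta(q-\gamma)^2/2}+n^{b-1}(\log n)\,\ell_j^{-\beta(1-q-\gamma)^2/2}.
\]
By (\ref{indep}) and Chernoff's bound, $m$ given sites at mutual distances at least $\ell_j$ are all exceptional with probability at most $Cp^m$. Since $(n/2)^\theta\le\ell_j\le n$, (\ref{par}) gives $p\le n^{-2c}/\ell_j$ for some $c>0$ independent of $J$. The first claim follows from Markov's inequality. Among $3m$ cells, $m$ can be chosen with no two adjacent. So the second claim fails, for $K_0=3m$, with probability at most $Cn(\ell_{j+3}\,p)^m\le Cn^{1-mc}$.

For (e), let $q_*=\max(\sqrt{2/\beta},1/2)$ and $\tau_*=1-q_*$. Then $q_*\ge\tau_*$, $\beta q_*^2/2\ge1$ and $\beta\tau_*^2/2\ge\kappa$. The event $D_j(x)\le-\tau_*\log\ell_j$ has probability at most $C\ell_j^{-\kappa}$. If it fails and $y$ makes $x$ ambiguous, then
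\[
q_*D_j(y)-\tau_*D_j(x)\ge(q_*^2+\tau_*^2-\gamma)\log\ell_j .
\]
By (\ref{indep}) with the exponents $\beta q_*$ and $-\beta\tau_*$, this has probability at most $C\ell_j^{-1-\kappa+\beta\gamma}$ for each $y$. A site is thus ambiguous with probability at most $C\ell_j^{-\kappa}n^{\beta\gamma+2\eta}$. The mean number of points in (e) is at most $k\log n$ times this bound, and Markov's inequality applies. \done

The rest of the argument is deterministic. We view the errors of a minimizer as charges and group them into dipoles by stable matching \cite{HPPS}. A lower bound for their energy, in the spirit of Onsager and of Fr\"ohlich and Spencer \cite{energy}, shows that long dipoles and free charges occur only at exceptional sites.

\head{Lemma 6} {\it Let $J$ be large enough, and assume (a)--(e). Let $r=\ell_i$ with $j_0<i\le J$, and suppose that $|\hat k-k|\le n/r$. For large $n$, every minimizer $M'$ of (\ref{F}) satisfies $\big||M'|-k\big|\le n/\ell_{i+1}$. If $i=J$, then also $W(M',M)\le k^{1/\kappa}n^\delta$.}

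\pf Let $\sigma$ be the counting measure of $\tilde M$ minus that of $M'$. Expanding (\ref{F}) gives
\begin{equation}
{\cal F}(M')-{\cal F}(\tilde M)=\tfrac12\langle\sigma,\sigma\rangle+\sigma(V),\qquad V=h_r-(q-\tfrac12)\log r+e_0, \label{expand}
\end{equation}
where $e_0=(r-1)(\hat k-k)/n$ has modulus at most $1$.

{\it Matching.} Regard $\sigma$ as a collection of charges $\pm1$, after cancellation at each site. Repeatedly pair two closest unpaired charges of opposite sign, as long as their distance is less than $r$. This divides $\sigma$ into {\it units}, which are dipoles and single charges. The length of a dipole is the distance between its charges, and the length of a single charge is $r$. Write $\ell(u)$ for the length of a unit, and $\ell(x)$ for that of the unit containing $x$. By construction, charges of opposite sign satisfy
\begin{equation}
|x-y|\ge\min(\ell(x),\ell(y)). \label{stable}
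\end{equation}
A unit is {\it short} if its length is less than $\ell_{j_0+1}$. Otherwise it has class $j$, where $\ell_{j+1}\le\ell(u)<\ell_{j+2}$. Single charges have class $i-1$.

Let $E(u)=\frac12\sum_{x\in u}\log\ell(x)+u(V)$. For a unit of class $j$, (b) and (c) give $|E(u)-E_0(u)|\le C_1\sqrt\eta\,L$, with $C_1$ depending only on $\beta$ and
\begin{equation}
E_0(u)=\sum_{x\in u,\ +}\big[(1-q)\log\ell_j+D_j(x)\big]+\sum_{y\in u,\ -}\big[q\log\ell_j-D_j(y)\big]. \label{cost}
\end{equation}
The two sums run over the positive and the negative charges of $u$. We take $J$ so large that $C_1\sqrt\eta\le\gamma\theta/2$. By (b), $E_0(u)\ge-4C_0L$.

Call $u$ {\it cheap} if $E_0(u)\le\gamma\log\ell_j$. By (\ref{cost}), a cheap unit has a charge at a $j$-exceptional site. Choose one such charge as its {\it anchor}. Fix an integer $K$ with $(K-1)\eta/2\ge4C_0+2$. Call a cheap unit {\it crowded} if the $j$-cell of its anchor contains the anchors of at least $K$ cheap units of class $j$.

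Let $\sigma_0$ consist of the short units and the cheap units that are not crowded, and put $\sigma_1=\sigma-\sigma_0$. We shall prove that $\sigma_1=0$. The measure $\tilde M-\sigma_0$ is a multiset of at most $k+Kn/\ell_{j_0}\le n$ sites, so it competes with $M'$. Minimality and (\ref{expand}) give
\begin{equation}
\tfrac12\langle\sigma_1,\sigma_1\rangle+\sigma_1(V)+\langle\sigma_1,\sigma_0\rangle\le0. \label{minimal}
\end{equation}

{\it The energy of $\sigma_1$.} Consider an arc $I=[s,s+\rho)$ with $1<\rho<r$. Let $m$ be the number of charges of $\sigma_1$ in $I$ with $\ell(x)\ge\rho$. By (\ref{stable}), they all have the same sign. Let $m'$ be the number of dipoles of $\sigma_1$ shorter than $\rho$ with exactly one charge in $I$. Then $|\sigma_1(I)|\ge m-m'$. With $\mu=\min(m,K)$,
\[
\sigma_1(I)^2\ge2\mu|\sigma_1(I)|-\mu^2\ge m\min(m,K)-2Km' .
\]
Insert this in (\ref{window}). Each charge $x$ contributes at least $\log\ell(x)$ through the first term. The anchor of a crowded unit of class $j$ contributes more, through the arcs that contain its whole cell. The excess is at least
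\[
(K-1)\int_{2\ell_j}^{\ell_{j+1}}(\rho-2\ell_j)\frac{d\rho}{\rho^2}\ge(K-1)(\eta L-2).
\]
A dipole of length $\ell$ is counted in $m'$ for a set of $s$ of measure $2\ell$. So it contributes at least $-2K\int_\ell^\infty2\ell\rho^{-2}d\rho=-4K$ through the second term. Altogether,
\begin{equation}
\tfrac12\langle\sigma_1,\sigma_1\rangle+\sigma_1(V)\ge\sum_{u\in\sigma_1}\Big[E(u)-2K+\tfrac12(K-1)(\eta L-2)\,{\bf 1}_{u\ {\rm crowded}}\Big]. \label{lower}
\end{equation}
A unit that is not cheap has $E(u)\ge\gamma\theta L/2$. A crowded unit has $E(u)\ge-(4C_0+1)L$. By the choice of $K$, every term of the sum exceeds $\gamma\theta L/3$ for large $n$.

{\it The interaction with $\sigma_0$.} By (\ref{stable}), two single charges have nonnegative interaction. Next take a dipole of length $\ell$, and a charge $x$ of another unit with $\ell(x)\ge\ell$. Let $y$ be the end of the dipole whose sign is opposite to that of $x$. Then $|x-y|\ge\ell$, and the interaction of $x$ with the dipole is at least
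\[
G_r(|x-y|+\ell)-G_r(|x-y|)\ge-\ell/|x-y|,
\]
where $G_r$ is read as a function of distance. Hence any two distinct units satisfy
\begin{equation}
\langle u,u'\rangle\ge-2\min\Big(1,\frac{\ell(u')}{{\rm dist}(u,u')}\Big), \label{inter}
\end{equation}
with dist the least distance between their charges.

The units of class $j$ in $\sigma_0$ have length at most $\ell_{j+2}$. By (d), they have boundedly many charges in any arc of length $\ell_{j+3}$. For fixed $u$, the sum of (\ref{inter}) over these units is at least $-C(1+e^{-\eta L}\log n)$. By (a), the same holds for the short units, since each contains a point of $\tilde M$. The number of classes is fixed, so $\langle u,\sigma_0\rangle\ge-C$ for every $u\in\sigma_1$. For large $n$, this and (\ref{lower}) contradict (\ref{minimal}) unless $\sigma_1=0$.

{\it Counting the errors.} Every single charge is now known to be cheap and not crowded. By (d),
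\[
\big||M'|-k\big|\le Kn^{1-c}/\ell_{i-1}\le n/\ell_{i+1},
\]
and the middle expression bounds the number of single charges. For $i=J$ it is less than $1$, so only dipoles remain.

The short dipoles have total length at most $kn^{2\theta}$. A dipole of class $j$ is cheap, so by (\ref{cost}) its positive charge lies at a $j$-ambiguous site. Put $k'=kn^{\beta\gamma+3\eta}$. By (e), there are at most $k'\ell_j^{-\kappa}$ such dipoles, and hence none if $\ell_j>k'^{1/\kappa}$. Since $\kappa\le1$, their total length is at most $n^{2\eta}k'^{1/\kappa}$. Adding the rounding error,
\[
W(M',M)\le k/2+kn^{2\theta}+Jn^{2\eta}k'^{1/\kappa}\le k^{1/\kappa}n^\delta
\]
for large $n$, by the choice of $\gamma,\theta,\eta$. \done

\noindent{\it Proof of Theorem 1.} Work on the event of Lemma 5. The initial guess $\hat k=0$ has error $k\le n^b\le n/\ell_{j_0+1}$. By Lemma 6, each step provides the accuracy required by the next. The last step gives $|\hat M|=k$ and the stated bound on $W$. \done

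\section{Conclusion}

We have determined, up to factors $n^{o(1)}$, how many randomly chosen levels a circular spectrum with $\beta<8$ can lose before their number becomes uncertain. The orthogonal and unitary ensembles tolerate no positive power of $n$, whereas the symplectic ensemble tolerates $n^{3-2\sqrt2}$. For $2<\beta<8$ the best reconstruction misplaces the lost levels by a total of about $k^{1/\kappa}$ spacings, and counting fails when this length reaches the size of the spectrum. For $\beta\ge8$ every power below $1$ is tolerated.

The results concern the circular ensembles with known $\beta$. They do not cover the boundary $b=\kappa$, the size of the counting error above the threshold, or a fixed missing fraction when $\beta\ge8$. The Gaussian ensembles, whose edge was studied in Ref.~\cite{BCP}, would require an analogue of Lemma 1.

\end{document}
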